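\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\bX}{\mathbf X}
\newcommand{\jb}{{\bar\jmath}}
\newcommand{\gren}{\widehat g^{\mathrm{ren}}}
\newcommand{\goff}{\widehat g^{\mathrm{off}}}
\newcommand{\gss}{\widehat g^{\mathrm{ss}}}
\newcommand{\gmom}{\widehat g^{\mathrm{mom}}}
\newcommand{\bphi}{\boldsymbol\varphi}

\title[Sharp Limits on Matching the Offline Fit]{Sharp Limits on Matching the Offline Fit in Renewable Generalized Nonparametric Regression with Dynamic Spline Bases}
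\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yi, Wang and Zhao proposed a renewable penalized-likelihood estimator with a growing cubic-spline basis, and bounded its energy-norm distance from the matched offline fit by $O_p(N^{-1/2}\log^8N)$. We determine how far this bound can be improved. Under their assumptions, which include a target in $H^2[0,1]$, a growing startup and bounded subbatches, the distance is $O_p(N^{-7/10})$. A logistic model with an explicit fixed target shows that the exponent $7/10$ cannot be increased. In the same regression model and with the same penalty, we then consider all one-pass procedures that hold $O(t^\nu\log t)$ bits after $t$ observations, where $1/5<\nu<1$. Their smallest attainable energy-norm distance from the offline smoothing spline has order $N^{-1/10-3\nu/2}$ for $\nu<1/3$, order $N^{-3/5}\sqrt{\log N}$ for $\nu=1/3$, and order $N^{-9/10+1/(10\nu)}$ for $\nu>1/3$. A summary with six sums per cell attains these rates.
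\end{abstract}

\maketitle

\section{Introduction}

When data arrive as a stream, it is convenient to keep a summary and discard the observations. Renewable estimation \citep{luosong2020} does this for generalized linear models by replacing the past log-likelihood with a quadratic. Such a method is meant to stand in for refitting on the complete sample. Its distance from the offline fit therefore measures what has been lost by streaming.

In nonparametric regression the summary must grow with the sample. \citet{xueyao2022} inserted knots sequentially in penalized least squares. \citet{yi2026} treated generalized nonparametric regression (GNR), carrying the likelihood quadratic to each enlarged spline space by a Gram-metric pullback. With about $t^{2/3}$ knots at time $t$, they obtained estimation error $O_p(N^{-2/5})$ for targets in $H^2[0,1]$. They also bounded the energy-norm discrepancy from a matched offline fit by $O_p(N^{-1/2}\log^8N)$. We know of no sharper bound for this discrepancy, and of no lower bound.

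Existing memory lower bounds for nonparametric regression concern the error relative to the true function \citep{zhangsimon2022,quanlin2024}. For twice differentiable targets they call for memory of order about $N^{1/5}$, and impose no restriction once more is available. In streaming complexity, \citet{bgw2020} showed that tracking a sum of random signs to within a fraction of its standard deviation takes logarithmically many bits. They also proved a direct-sum version, which \citet{bglwwz2024} extended to several passes.

A dynamic-basis method loses information in two ways. It expands each likelihood term around a fit that later changes, and it records early observations in a basis that later proves too coarse. We identify the order of each loss.

The contributions are as follows. First, under the assumptions of \citet{yi2026}, we improve their discrepancy bound to $O_p(N^{-7/10})$. Second, we show that this exponent is exact for logistic regression, even in $L^2$, and for every knot and smoothing rule that those assumptions allow. Third, we show that the loss from a growing representation affects every one-pass procedure. For budgets of $O(t^\nu\log t)$ bits with $1/5<\nu<1$, we find the optimal energy-norm distance from the offline smoothing spline up to constants. The rate changes form at $\nu=1/3$. Above this value it is decided by the first $O(N^{1/(5\nu)})$ observations, and unlimited memory afterwards does not improve it.

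Several tools come from earlier work. The representation of the recursion by projections and the Hilbert-space martingale bounds follow \citet{yi2026}. The example uses the equivalent kernel of \citet{silverman1984}. The division of memory among time scales in Lemma~\ref{lem:blocks} adapts the idea of \citet{bgw2020}. Polynomial summaries of likelihoods were used by \citet{huggins2017}.

Section~\ref{sec:setup} defines the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{Problem Setup and Methodology}\label{sec:setup}

\subsection{GNR Model and Offline Fits}

Given $X=x\in[0,1]$, the response has density
\[
f(y\mid x)=\exp\bigl[\{yg_0(x)-b(g_0(x))\}/a_0+c(y,a_0)\bigr],
\]
with $a_0>0$ fixed. Put $\ell_i(z)=b(z)-Y_iz$. On $\cH=H^2[0,1]$, for a fixed $\epsilon>0$, define
\[
J(u,v)=\int_0^1u''v''+\epsilon\int_0^1uv,\qquad J(u)=J(u,u),\qquad
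\|u\|_{(t)}^2=\|u\|_2^2+t^{-4/5}J(u).
\]
Then $\|\cdot\|_{(N)}$ is the energy norm of \citet{yi2026}. Let $\Gamma\subset(0,\infty)$ be a fixed finite grid of multipliers, into which we absorb $a_0$. For $\gamma\in\Gamma$, the offline criterion is
\begin{equation}\label{eq:F}
F(g)=\sum_{i\le N}\ell_i(g(X_i))+\frac\gamma2N^{1/5}J(g).
\end{equation}
We call its minimizer $\gss_\gamma$ over $\cH$ the smoothing spline.

\subsection{Renewable Estimation with Pullback}

The indices are divided into a startup $\cD_0=\{1,\dots,m\}$ and subbatches $\cD_j=\{N_{j-1}+1,\dots,N_j\}$, where $N_0=m$ and $N_\jb=N$. Subbatch $j$ is processed in a spline space $\cS_j$ with multiplier $\gamma_j$. For $i\in\cD_j$, let $\Pi_i$ be the $L^2[0,1]$ projection onto $\cS_j$. The recursion is
\begin{equation}\label{eq:recursion}
\widehat g_j=\arg\min_{g\in\cS_j}\Bigl\{\sum_{i\le N_{j-1}}q_i(\Pi_ig(X_i))+\sum_{i\in\cD_j}\ell_i(g(X_i))+\frac{\gamma_j}2N_j^{1/5}J(g)\Bigr\},
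\end{equation}
with the first sum empty for $j=0$. After this step, for $i\in\cD_j$, we put $z_i=\widehat g_j(X_i)$ and let $q_i$ be the second-order Taylor polynomial of $\ell_i$ at $z_i$. This is the function-space form of the Gram-pullback algorithm \citep[Appendix~A.3]{yi2026}.

Write $\gren=\widehat g_\jb$. The matched offline fit $\goff$ minimizes \eqref{eq:F} over $\cS_\jb$ with $\gamma=\gamma_\jb$.

\subsection{One-Pass Procedures and a Moment Summary}\label{subsec:onepass}

Fix $\nu\in(1/5,1)$ and put $n_*=N^{1/(5\nu)}$. This is the time at which $t^\nu$ reaches $N^{1/5}$, the effective dimension of the final fit.

A \emph{one-pass procedure} starts from a constant state and updates it by $M_t=\psi_t(M_{t-1},X_t,Y_t)$. From $M_N$ it computes a function $\check g_\gamma\in\cH$ for each $\gamma\in\Gamma$. All maps are measurable and may depend on $N$, on the law of the data and on an independent random seed. The procedure has \emph{budget} $(A,\nu)$ if $M_t$ takes at most $\exp\{At^\nu\log(2t)\}$ values whenever $n_*\le t\le N$. This allows $O(t^\nu)$ numbers of $O(\log t)$ bits each.

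The following procedure will be shown to be optimal. Observation $i$ has level $l=\lfloor\log_2i\rfloor$. At level $l$, divide $[0,1)$ into $2^{\lceil\nu l\rceil}$ equal half-open cells. Let $\Pi^{(l)}$ be the $L^2$ projection onto the functions that are affine on each cell. Truncate $Y_i$ to $[-2^l,2^l]$, and round both coordinates down to multiples of $8^{-l}$, giving $(\bar X_i,\bar Y_i)$. For each level and cell, keep the six sums
\[
\sum1,\quad\sum\bar X_i,\quad\sum\bar X_i^2,\quad\sum\bar X_i^3,\quad\sum\bar Y_i,\quad\sum\bar X_i\bar Y_i.
\]
The first four determine the Gauss rule $G_{l,I}$ of the points $\bar X_i$ of level $l$ in cell $I$. This is a nonnegative measure on at most two points of $I$ with the same four moments \citep[Section~1.4]{gautschi2004}. Define $\gmom_\gamma$ as the minimizer over $\cH$ of
\begin{equation}\label{eq:mom}
\widetilde F(g)=\sum_{l,I}\int b(\Pi^{(l)}g)\,dG_{l,I}-\sum_l\ \sum_{i\text{ of level }l}\bar Y_i\,\Pi^{(l)}g(\bar X_i)+\frac\gamma2N^{1/5}J(g).
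\end{equation}
This criterion is convex and depends only on the stored sums. Updating the sums requires neither a startup nor knowledge of $N$.

\section{Theoretical Results}\label{sec:theory}

We use a triangular array indexed by $N$. No constant below depends on $N$.

\begin{assumption}[Model]\label{a:model}
The observations are i.i.d. The natural-parameter domain is $\mathbb R$, and $b''>0$. The covariate density satisfies $0<f_-\le f_X\le f_+<\infty$. The target may depend on $N$, and $J(g_0)\le R$.
\end{assumption}

\begin{assumption}[Spline spaces]\label{a:spaces}
The $\cS_j$ are nested full cubic $C^2$ spline spaces with bounded global mesh ratios. The space $\cS_j$ has at least $cN_j^\nu$ intervals.
\end{assumption}

\begin{assumption}[Startup]\label{a:startup}
We have $m\to\infty$ and $m/N\to0$. The startup sample selects $\cS_0$ from at most $J_0$ deterministic spaces, each satisfying Assumption~\ref{a:spaces}.
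\end{assumption}

\begin{assumption}[Smoothing parameters]\label{a:smoothing}
Each $\gamma_j\in\Gamma$ is determined by the first $N_j$ observations.
\end{assumption}

\begin{assumption}[Subbatches]\label{a:batches}
For $j\ge1$, both $|\cD_j|$ and $\cS_j$ are determined by the first $N_{j-1}$ observations, and $|\cD_j|\le b_*$.
\end{assumption}

\begin{remark*}
Assumptions 1--5 of \citet{yi2026} imply these with $\nu=2/3$. The selection rules may also use an independent random seed. As in that paper, the recursion is uncapped and is carried out in exact arithmetic.
\end{remark*}

Define
\begin{equation}\label{eq:rate}
r_N=\begin{cases}
N^{-1/10-3\nu/2},&1/5<\nu<1/3,\\
N^{-3/5}\sqrt{\log N},&\nu=1/3,\\
N^{-9/10+1/(10\nu)},&1/3<\nu<1.
\end{cases}
\end{equation}

\begin{theorem}[Discrepancy of the renewable estimator]\label{thm:upper}
Under Assumptions~\ref{a:model}--\ref{a:batches},
\[
\|\gren-\goff\|_{(N)}=O_p(r_N+N^{-7/10}).
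\]
The same bound holds with $\gss_{\gamma_\jb}$ in place of $\goff$. For Gaussian responses, the term $N^{-7/10}$ can be omitted.
\end{theorem}

The second term dominates exactly when $\nu>1/2$. In that range it cannot be reduced.

\begin{theorem}[Sharpness of the exponent $7/10$]\label{thm:example}
Let Assumptions~\ref{a:spaces}--\ref{a:batches} hold with $\nu>1/2$, and consider the Bernoulli logistic model with uniform design. Both targets below satisfy Assumption~\ref{a:model}. There is a constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $g_0(x)=1+N^{-3/10}\exp\{-N^{2/5}(x-\frac12)^2\}$, then
\[
\Pr\bigl(\|\gren-\goff\|_2\ge cN^{-7/10}\bigr)\to1.
\]
\item[(b)] For the fixed target $g_0(x)=1+|x-\frac12|^{3/2}/\log(e/|x-\frac12|)$,
\[
\Pr\bigl(\|\gren-\goff\|_2\ge cN^{-7/10}/\log^2N\bigr)\to1.
\]
\end{enumerate}
\end{theorem}

Earlier fits smooth the feature at $1/2$ more heavily than the final fit does. The resulting Taylor remainders all have the same sign, so they accumulate.

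The next two theorems concern arbitrary procedures.

\begin{theorem}[Lower bound under a growing budget]\label{thm:lower}
Let Assumption~\ref{a:model} hold and $1/5<\nu<1$. For all $A,\eta>0$ there is $c>0$ such that
\[
\limsup_{N\to\infty}\ \sup\ \Pr\Bigl(\min_{\gamma\in\Gamma}\|\check g_\gamma-\gss_\gamma\|_{(N)}\le cr_N\Bigr)\le\eta,
\]
where the supremum is over all one-pass procedures with budget $(A,\nu)$. If $\nu>1/3$, it suffices to impose the budget for $n_*\le t\le4n_*$.
\end{theorem}

The bound holds at every admissible target, even if the procedure knows that target.

\begin{theorem}[Attainment]\label{thm:mom}
Let Assumption~\ref{a:model} hold and $1/5<\nu<1$. The moment summary occupies $O(t^\nu\log(2t))$ bits at every time $t$, and
\[
\max_{\gamma\in\Gamma}\|\gmom_\gamma-\gss_\gamma\|_{(N)}=O_p(r_N).
\]
\end{theorem}

\begin{corollary}[The original growth calendar]\label{cor}
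Let Assumptions~\ref{a:model}--\ref{a:batches} hold with $\nu=2/3$. Then
\[
\|\gren-\goff\|_{(N)}=O_p(N^{-7/10}),\qquad\|\gmom_{\gamma_\jb}-\goff\|_{(N)}=O_p(N^{-3/4}).
\]
The first exponent cannot be increased under these assumptions. No one-pass procedure with budget $(A,2/3)$ satisfies $\|\check g_{\gamma_\jb}-\goff\|_{(N)}=o_p(N^{-3/4})$.
\end{corollary}

The corollary follows from the four theorems and Lemma~\ref{lem:bench}, which shows that the two offline fits differ by $o_p(r_N)$ when $\nu\ge1/3$.

\begin{remark*}[Storage of the renewable estimator]
A dense curvature matrix has order $t^{2\nu}$ entries and exceeds the budget in Theorem~\ref{thm:lower}. Suppose instead that all intervals are bisected at geometrically spaced times, keeping their number of order $t^\nu$. Then the quadratic in \eqref{eq:recursion} can be stored as one banded matrix and one vector per refinement level, which makes $O(t^\nu)$ real numbers after startup. For $\nu\le1/2$, Theorem~\ref{thm:upper} gives this estimator the rate $r_N$. We do not analyze its rounding errors. Theorem~\ref{thm:mom} does include rounding of the summary.
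\end{remark*}

\section{Conclusion and Discussion}\label{sec:discussion}

The discrepancy exponent of \citet{yi2026} can be raised from $1/2$ to $7/10$, and no further. The limiting step is the quadratic approximation of the likelihood. The projection step costs at most order $r_N$, which every procedure with $O(t^\nu\log t)$ bits must pay. For logistic regression, increasing the knot exponent beyond $1/2$ therefore does not improve the worst-case rate, whereas changing the summary does.

Some questions remain. Theorem~\ref{thm:example} uses targets at the edge of $H^2$, and we have not determined the exact rate of the renewable estimator for smoother targets. Theorem~\ref{thm:lower} concerns the energy norm, and its $L^2$ counterpart may differ. We have also not removed the growing startup from Theorem~\ref{thm:upper}.

\section{Declaration of Generative AI}
This paper, including its proofs, was written by an AI system.

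\begin{thebibliography}{99}
\bibitem[Braverman et~al.(2024)]{bglwwz2024} M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~P. Woodruff and J.~Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.
\bibitem[Braverman et~al.(2020)]{bgw2020} M.~Braverman, S.~Garg and D.~P. Woodruff. The coin problem with applications to data streams. In \emph{FOCS}, 2020.
\bibitem[de~Boor(2001)]{deboor2001} C.~de~Boor. \emph{A Practical Guide to Splines}. Revised edition, Springer, 2001.
\bibitem[Gautschi(2004)]{gautschi2004} W.~Gautschi. \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press, 2004.
\bibitem[Huang and Su(2021)]{huangsu2021} J.~Z. Huang and Y.~Su. Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. \emph{Ann. Statist.}, 49:3383--3407, 2021.
\bibitem[Huggins et~al.(2017)]{huggins2017} J.~H. Huggins, R.~P. Adams and T.~Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In \emph{NeurIPS}, 2017.
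\bibitem[Luo and Song(2020)]{luosong2020} L.~Luo and P.~X.-K. Song. Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B}, 82:69--97, 2020.
\bibitem[Quan and Lin(2024)]{quanlin2024} M.~Quan and Z.~Lin. Optimal one-pass nonparametric estimation under memory constraint. \emph{J. Amer. Statist. Assoc.}, 119, 2024. arXiv:2208.08668.
\bibitem[Schumaker(2007)]{schumaker2007} L.~L. Schumaker. \emph{Spline Functions: Basic Theory}. Third edition, Cambridge University Press, 2007.
\bibitem[Shadrin(2001)]{shadrin2001} A.~Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. \emph{Acta Math.}, 187:59--137, 2001.
\bibitem[Silverman(1984)]{silverman1984} B.~W. Silverman. Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.}, 12:898--916, 1984.
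\bibitem[Xue and Yao(2022)]{xueyao2022} D.~Xue and F.~Yao. Dynamic penalized splines for streaming data. \emph{Statist. Sinica}, 32:1363--1380, 2022.
\bibitem[Yi et~al.(2026)]{yi2026} H.~Yi, Z.~Wang and X.~Zhao. Renewable estimation for generalized nonparametric regression with dynamic spline bases and likelihood pullback. arXiv:2611.20904, 2026.
\bibitem[Zhang and Simon(2022)]{zhangsimon2022} T.~Zhang and N.~Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. \emph{Ann. Statist.}, 50, 2022. arXiv:2104.00846.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

We compare the gradient of the renewable criterion with that of $F$, first accounting for the projections and then for the Taylor approximations. Throughout the appendices, $N$ is large, and $c,C$ are positive constants that may change between lines. Dual and operator norms carry the additional subscripts $*$ and $\mathrm{op}$.

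Put $\xi_i=Y_i-b'(g_0(X_i))$, $Q_i=I-\Pi_i$ and $P_Xu=\int uf_X$. A cumulant function on $\mathbb R$ is smooth, and $g_0$ is uniformly bounded. Hence, given $X_i$, the variance of $\xi_i$ is bounded above and below, and its fourth moment is bounded.

\subsection{Spline Approximation and Stochastic Bounds}\label{app:basic}

The Sobolev inequality gives, for $t\ge1$,
\begin{equation}\label{eq:sobolev}
\|u\|_\infty\le Ct^{1/10}\|u\|_{(t)},\qquad\|u\|_\infty+\|u'\|_\infty\le CJ(u)^{1/2}.
\end{equation}
Let $\Pi$ be the $L^2$ projection onto cubic splines with $k$ intervals and bounded mesh ratio. We use the standard estimates
\begin{gather}
\|\Pi u\|_\infty\le C\|u\|_\infty,\qquad k^2\|u-\Pi u\|_2+k^{3/2}\|u-\Pi u\|_\infty\le C\|u''\|_2,\label{eq:approx}\\
\|(\Pi u)''\|_2\le C\|u''\|_2,\qquad\|(u-\Pi u)''\|_2\le Ck^{-1}\|u'''\|_2;\label{eq:approx2}
\end{gather}
see \citet{shadrin2001} for the first, and the approximation and inverse inequalities in \citet{schumaker2007} for the others. The bounds \eqref{eq:approx} also hold for the cellwise projections $\Pi^{(l)}$. The results of this subsection and Lemma~\ref{lem:proj} use only \eqref{eq:approx}. They therefore apply equally when $\Pi_i=\Pi^{(\lfloor\log_2i\rfloor)}$ or $\Pi_i=I$.

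\begin{lemma}\label{lem:mart}
Let $\Delta_i(\Pi,X_i,Y_i)$ take values in a separable Hilbert space. Suppose that, for every fixed possible value $\Pi$ of $\Pi_i$, it has mean zero and second moment at most $\sigma_i^2$. Then
\[
\E\max_{s\le t}\Bigl\|\sum_{i\le s}\Delta_i(\Pi_i,X_i,Y_i)\Bigr\|^2\le C\sum_{i\le t}\sigma_i^2 .
\]
\end{lemma}

\begin{proof}
For $i>m$, the first $i-1$ observations determine $\Pi_i$, so Doob's inequality applies to those terms. For the startup terms, apply it to each of the at most $J_0$ candidates and add the bounds.
\end{proof}

Put $v_i=\Pi_ig_0(X_i)$ and
\[
W_s[u]=\sum_{i\le s}\ell_i'(v_i)\Pi_iu(X_i),\qquad
V_s[u,v]=\sum_{i\le s}\{(\Pi_iu\,\Pi_iv)(X_i)-P_X(\Pi_iu\,\Pi_iv)\}.
\]
For a fixed projection, the $i$th term of $W_s[u]$ has mean $O(i^{-2\nu}\|u\|_2)$. By \eqref{eq:sobolev} and \eqref{eq:approx}, the functional $u\mapsto\Pi_iu(X_i)$ has dual norm at most $Ct^{1/10}$. Its tensor square has Hilbert--Schmidt norm at most $Ct^{1/5}$. Lemma~\ref{lem:mart} thus gives
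\begin{equation}\label{eq:WV}
\E\max_{s\le t}\|W_s\|_{(t),*}^2\le Ct^{6/5},\qquad\E\max_{s\le t}\|V_s\|_{(t),\mathrm{op}}^2\le Ct^{7/5}.
\end{equation}
If $t$ is large and $\|V_t\|_{(t),\mathrm{op}}\le t^{3/4}$, then
\begin{equation}\label{eq:equiv}
ct\|u\|_{(t)}^2\le\sum_{i\le t}\{\Pi_iu(X_i)\}^2+t^{1/5}J(u)\le Ct\|u\|_{(t)}^2,\qquad u\in\cH.
\end{equation}
For the lower bound, use $P_X(\Pi_iu)^2\ge f_-\|u\|_2^2-Ct^{-4\nu}J(u)$ for $i>t/2$, and $t^{1-4\nu}=o(t^{1/5})$.

\subsection{Offline Fits}

We repeatedly use the following \emph{convexity bound}. Let $G$ be convex on a closed subspace, and let $D^2G[u,u]\ge a\|u\|^2$ on the ball of radius $\varrho$ about $g_1$. If $\|DG(g_1)\|_*<a\varrho$ on that subspace, then the minimizer is within $\|DG(g_1)\|_*/a$ of $g_1$. Indeed, along every ray from $g_1$, the derivative is positive beyond that distance.

By \eqref{eq:WV} and \eqref{eq:equiv} with $\Pi_i=I$, with probability tending to one,
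\begin{equation}\label{eq:hess}
cN\|u\|_{(N)}^2\le D^2F(g)[u,u]\le CN\|u\|_{(N)}^2\quad\text{whenever }\|g-g_0\|_\infty\le1.
\end{equation}
Also $\|DF(g_0)\|_{(N),*}=O_p(N^{3/5})$, and $\|\Pi_Ng_0-g_0\|_{(N)}\le CN^{-2/5}$. Apply the convexity bound with $\varrho=cN^{-1/10}$ at $g_0$ and at $\Pi_Ng_0$. This recovers the usual rate \citep[cf.][]{huangsu2021}:
\begin{equation}\label{eq:offrate}
\max_\gamma\|\gss_\gamma-g_0\|_{(N)}=O_p(N^{-2/5}),\qquad\|\goff-g_0\|_{(N)}=O_p(N^{-2/5}).
\end{equation}
The first bound needs only Assumption~\ref{a:model}. The same argument gives $\|\widehat g_0-g_0\|_{(m)}=O_p(m^{-2/5})$.

\begin{lemma}\label{lem:bench}
We have $\|\goff-\gss_{\gamma_\jb}\|_{(N)}=O_p(N^{-1/10-3\nu/2})$. This is $O_p(r_N)$, and it is $o_p(r_N)$ if $\nu\ge1/3$.
\end{lemma}

\begin{proof}
Let $g=\goff$ and $\|u\|_{(N)}\le1$. Subtract from $u$ its complete cubic spline interpolant in $\cS_\jb$, and call the difference $v$. Then $v$ vanishes at the knots, and $\int s''v''=0$ for all $s\in\cS_\jb$ \citep[Chapter~V]{deboor2001}. Hence $\|v''\|_2\le\|u''\|_2\le N^{2/5}$. With $\tau=N^{5\nu}$, it follows that $\|v\|_{(\tau)}\le CN^{2/5-2\nu}$. Stationarity of $g$ gives
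\[
DF(g)[u]=-\sum_i\xi_iv(X_i)+\sum_i[\{b'(g)-b'(g_0)\}v](X_i)+\gamma_\jb N^{1/5}\epsilon\int gv .
\]
Lemma~\ref{lem:mart}, applied in the norm $\|\cdot\|_{(\tau)}$, gives uniformly in $v$
\[
\Bigl|\sum_i\xi_iv(X_i)\Bigr|=O_p(N^{1/2+\nu/2})\|v\|_{(\tau)},\qquad
\sum_iv(X_i)^2=O_p(N+N^{1/2+\nu})\|v\|_{(\tau)}^2 .
\]
Moreover $\sum_i(g-g_0)^2(X_i)=O_p(N^{1/5})$. Since $\nu>1/5$, all three terms are $O_p(N^{1/2+\nu/2})\|v\|_{(\tau)}$. Thus $\|DF(g)\|_{(N),*}=O_p(N^{9/10-3\nu/2})$, and the convexity bound applies. For $\nu>1/3$, the comparison with $r_N$ reduces to $(5\nu-1)(3\nu-1)>0$.
\end{proof}

\subsection{The Cost of Projection}

Put $\omega_i=\min(1,N^{3/5}i^{-3\nu})$ and $\Lambda=\sum_{i\le N}\omega_i$. Summation, together with \eqref{eq:sobolev} and \eqref{eq:approx}, gives
\begin{equation}\label{eq:Lambda}
\begin{gathered}
Nr_N\asymp N^{1/10}\Lambda^{1/2},\qquad\Lambda\ge c\max(N^{1/5},N^{8/5-3\nu}),\\
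\|Q_iu\|_\infty\le CN^{1/10}\omega_i^{1/2}\|u\|_{(N)}.
\end{gathered}
\end{equation}
Let $\bar F$ be \eqref{eq:F} with each $g(X_i)$ replaced by $\Pi_ig(X_i)$.

\begin{lemma}\label{lem:proj}
If a random $g\in\cH$ satisfies $\|g-g_0\|_{(N)}=O_p(N^{-2/5})$, then $\|D\bar F(g)-DF(g)\|_{(N),*}=O_p(Nr_N)$.
\end{lemma}

\begin{proof}
The difference, applied to $u$, equals
\[
\sum_i\xi_iQ_iu(X_i)+\sum_i[\{b'(\Pi_ig)-b'(g)\}\Pi_iu](X_i)-\sum_i[\{b'(g)-b'(g_0)\}Q_iu](X_i).
\]
The first functional has norm $O_p(Nr_N)$ by Lemma~\ref{lem:mart} and \eqref{eq:Lambda}. When $\|g-g_0\|_\infty\le1$, the other two have norm at most
\[
CB\{J(g)^{1/2}+N^{2/5}\|g-g_0\|_{(N)}\}=O_p(B),
\]
where
\[
B=\sup\Bigl\{\sum_i\bigl[|Q_iv|(|w|+|\Pi_iw|)\bigr](X_i):J(v)\le1,\ \|w\|_{(N)}\le1\Bigr\}.
\]
Put $\theta=\min(2\nu,9/10)$ and $H=N^{1-\theta}$. For $J(v)\le1$, we have $\|Q_iv\|_2^2\le Ci^{-2\theta}$ and $\|Q_iv\|_\infty^2\le Ci^{-3\theta/2}$. Center each of the following quadratic forms and apply Lemma~\ref{lem:mart} in the Hilbert--Schmidt norm:
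\begin{align*}
\sup_v\sum_ii^\theta\{Q_iv(X_i)\}^2&\le CH+O_p(H^{1/2})=O_p(H),\\
\sup_w\sum_ii^{-\theta}\{w^2+(\Pi_iw)^2\}(X_i)&\le CH+O_p\Bigl(N^{1/5}\Bigl(\sum_ii^{-2\theta}\Bigr)^{1/2}\Bigr)=O_p(H+N^{1/5}).
\end{align*}
In the last step, $\sum_ii^{-2\theta}$ is bounded if $\theta>1/2$. Otherwise it is at most $CN^{1/5}$, and $H\ge N^{1/2}$. By Cauchy--Schwarz, $B=O_p(H+N^{1/10}H^{1/2})$. For either value of $\theta$, \eqref{eq:Lambda} gives $H\le C\Lambda$ and $H\le CN^{1/10}\Lambda^{1/2}$. Hence $B=O_p(Nr_N)$.
\end{proof}

\subsection{Recursive Control of the Expansion Points}

Put $E_t=\sum_{i\le t}(z_i-v_i)^2$. \citet{yi2026} bound the corresponding sum by $O_p(N^{2/5}\log^8N)$ using sup-norms. We obtain $O_p(N^{1/5})$ by comparing each fit with fits that omit the incoming subbatch.

\begin{lemma}\label{lem:path}
With probability tending to one, for every $j$ and $t=N_j$,
\begin{equation}\label{eq:good}
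\|W_t\|_{(t),*}\le t^{13/20},\quad\|V_t\|_{(t),\mathrm{op}}\le t^{3/4},\quad E_t\le t^{3/10},\quad\max_{i\le t}|z_i-v_i|\le1,
\end{equation}
and $\|\widehat g_j-g_0\|_{(t)}\le Ct^{-7/20}$. Moreover, $E_N=O_p(N^{1/5})$ and $\|\gren-g_0\|_{(N)}=O_p(N^{-2/5})$.
\end{lemma}

\begin{proof}
Let $\mathcal G_j$ be the event \eqref{eq:good} at time $s=N_j$, and work on this event. For $j'\in\{j,j+1\}$ and $\gamma\in\Gamma$, let $\widetilde g_{j',\gamma}$ minimize
\[
G(g)=\sum_{i\le s}q_i(\Pi_ig(X_i))+\frac\gamma2N_{j'}^{1/5}J(g)
\]
over $\cS_{j'}$. Let $g^\circ$ be the projection of $g_0$ onto $\cS_{j'}$. By \eqref{eq:equiv}, $D^2G[u,u]\ge cs\|u\|_{(s)}^2$. Nesting gives $\Pi_ig^\circ(X_i)=v_i$, and Taylor's theorem gives $|q_i'(v_i)-\ell_i'(v_i)|\le C(z_i-v_i)^2$. Thus $\|DG(g^\circ)\|_{(s),*}\le\|W_s\|_{(s),*}+Cs^{1/10}E_s+Cs^{3/5}$, and
\begin{equation}\label{eq:tilde}
\|\widetilde g_{j',\gamma}-g^\circ\|_{(s)}\le C\{s^{-1}\|W_s\|_{(s),*}+s^{-2/5}\}\le Cs^{-7/20}.
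\end{equation}
Since $q_i'(z_i)=\ell_i'(z_i)$, the fit $\widehat g_j$ satisfies
\begin{equation}\label{eq:stationary}
\sum_{i\le N_j}q_i'(\Pi_i\widehat g_j(X_i))\Pi_iu(X_i)+\gamma_jN_j^{1/5}J(\widehat g_j,u)=0,\qquad u\in\cS_j .
\end{equation}
Hence $\widehat g_j=\widetilde g_{j,\gamma_j}$. Both assertions about the fits will follow from \eqref{eq:tilde} and \eqref{eq:WV} once all the $\mathcal G_j$ are shown to hold.

Now take $j'=j+1$. The criterion for $\widehat g_{j+1}$ is $G$, with $\gamma=\gamma_{j+1}$, plus the convex incoming loss. Its gradient at $\widetilde g_{j+1,\gamma_{j+1}}$ has norm at most $Cs^{1/10}\sum_{l\in\cD_{j+1}}(1+|\xi_l|)$. The convexity bound and \eqref{eq:sobolev} give, for $i\in\cD_{j+1}$,
\begin{equation}\label{eq:loo}
|z_i-v_i|\le\max_{\gamma\in\Gamma}|(\widetilde g_{j+1,\gamma}-g^\circ)(X_i)|+Ci^{-4/5}\sum_{\substack{m<l\le N\\|l-i|<b_*}}(1+|\xi_l|).
\end{equation}
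For such $i$, let $\chi_i$ be the indicator of $\mathcal G_j$. The first $i-1$ observations determine $\chi_i$, $g^\circ$ and every $\widetilde g_{j+1,\gamma}$. Integrating over $X_i$ and using \eqref{eq:tilde} and \eqref{eq:WV}, we obtain
\begin{equation}\label{eq:meanE}
\E\{\chi_i(z_i-v_i)^2\}\le Ci^{-4/5}.
\end{equation}

Apply Markov's inequality on each range $2^lm\le t<2^{l+1}m$. With probability $1-O(m^{-1/10})$, the first two inequalities of \eqref{eq:good} hold for all $m\le t\le N$, and so do
\[
\sum_{m<i\le t}\chi_i(z_i-v_i)^2\le\tfrac12t^{3/10},\qquad|\xi_t|\le t^{3/5}.
\]
The startup rate, \eqref{eq:equiv} and \eqref{eq:sobolev} give $E_m=O_p(m^{1/5})$ and $\max_{i\le m}|z_i-v_i|=o_p(1)$. So $\mathcal G_0$ holds and $E_m\le m^{3/10}/2$, with probability tending to one.

On the intersection of these events, suppose that $\mathcal G_0,\dots,\mathcal G_j$ hold. Then $\chi_i=1$ for $m<i\le N_{j+1}$, and \eqref{eq:loo} gives $|z_i-v_i|\le Ci^{-1/5}\le1$ on $\cD_{j+1}$. Hence $\mathcal G_{j+1}$ holds, and induction gives all the $\mathcal G_j$. Summing \eqref{eq:meanE} now yields $E_N=O_p(N^{1/5})$.
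\end{proof}

\subsection{Completion}

Put $\widehat v_i=\Pi_i\gren(X_i)$. For some $\zeta_i$ between $z_i$ and $\widehat v_i$,
\begin{equation}\label{eq:rho}
\rho_i:=q_i'(\widehat v_i)-\ell_i'(\widehat v_i)=-\tfrac12b'''(\zeta_i)(z_i-\widehat v_i)^2.
\end{equation}
Let $T[u]=\sum_{i\le N}\rho_i\Pi_iu(X_i)$. By \eqref{eq:stationary}, $D\bar F(\gren)+T$ vanishes on $\cS_\jb$. Lemmas~\ref{lem:proj} and~\ref{lem:path} therefore give
\begin{equation}\label{eq:key}
\sup_{u\in\cS_\jb,\ \|u\|_{(N)}\le1}|DF(\gren)[u]+T[u]|=O_p(Nr_N).
\end{equation}
With probability tending to one, \eqref{eq:equiv} gives $\sum_i|\rho_i|\le CE_N+CN\|\gren-g_0\|_{(N)}^2$, which is $O_p(N^{1/5})$. Hence $\|T\|_{(N),*}=O_p(N^{3/10})$. For Gaussian responses, $T=0$. The convexity bound on $\cS_\jb$ and Lemma~\ref{lem:bench} complete the proof.\qed

\section{Proof of Theorem~\ref{thm:example}}

We first approximate the fits near $1/2$ by kernel smooths of $g_0$. We then bound $T$ from below on a nonnegative test function.

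Put $h=N^{-1/5}$, and write $g_0(\frac12+hy)=1+a_N\Psi_N(y)$ for $|y|\le1/(2h)$. Here $a_N=h^{3/2}$ in case (a), and $a_N=h^{3/2}/\log(e/h)$ in case (b). Then $0\le\Psi_N(y)\le C(1+y^2)$, and $\Psi_N$ converges pointwise to $\Psi(y)=e^{-y^2}$ or $\Psi(y)=|y|^{3/2}$, respectively. The quantity $J(g_0)$ is bounded, by scaling in case (a), and in case (b) because $1/\{x\log^2(e/x)\}$ is integrable at zero.

\subsection{Local Approximation of the Fits}

The kernel $\kappa(y)=\frac12e^{-|y|/\sqrt2}\sin(|y|/\sqrt2+\pi/4)$ has Fourier transform $1/(1+\omega^4)$. It lies in $C^2\cap H^3$, and $\kappa+\kappa''''$ is the unit mass at zero. Put
\[
u_{y,w}(x)=\frac1{hw}\kappa\Bigl(\frac{x-1/2-hy}{hw}\Bigr),\qquad
p=b''(1),\qquad w_j=\Bigl(\frac{\gamma_j}p\Bigr)^{1/4}\Bigl(\frac N{N_j}\Bigr)^{1/5}.
\]
For $|y|\le1$ and $w$ in a compact subset of $(0,\infty)$, integration by parts gives
\begin{equation}\label{eq:green}
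\int_0^1gu_{y,w}+(hw)^4\int_0^1g''u_{y,w}''=g(\tfrac12+hy)+O(e^{-c/h})J(g)^{1/2},\qquad g\in\cH.
\end{equation}

\begin{lemma}\label{lem:kernel}
For every fixed $\delta\in(0,1)$,
\[
\max_{j:\,N_j\ge\delta N}\ \sup_{|y|\le1}\Bigl|\widehat g_j(\tfrac12+hy)-\int_0^1g_0u_{y,w_j}\Bigr|=O_p(N^{-2/5}).
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:path}. Write $t=N_j$, $f=\widehat g_j-g_0$ and $u=u_{y,w_j}$. All sums are over $i\le t$. That lemma gives
\[
\|f\|_{(t)}\le CN^{-7/20},\quad\|f\|_\infty\le CN^{-1/4},\quad J(\widehat g_j)\le CN^{1/10},\quad\sum\{\Pi_if(X_i)\}^2\le CN^{3/10}.
\]
Scaling and \eqref{eq:approx}, with $\nu>1/2$, give
\begin{gather*}
\|u\|_{(t)}\le CN^{1/10},\quad\|u\|_\infty\le CN^{1/5},\quad\|u'''\|_2\le CN^{7/10},\quad\|(g_0-1)u\|_\infty\le CN^{-1/10},\\
\sum\|Q_iu\|_\infty\le CN^{3/4},\qquad\sum\|Q_ig_0\|_\infty\le CN^{1/4}.
\end{gather*}
Test \eqref{eq:stationary} with $\Pi_tu$. Since $q_i'(\Pi_i\widehat g_j(X_i))=q_i'(v_i)+b''(z_i)\Pi_if(X_i)$, we obtain
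\begin{equation}\label{eq:tested}
W_t[u]+\sum b''(z_i)(\Pi_if\,\Pi_iu)(X_i)+\gamma_jt^{1/5}J(\widehat g_j,\Pi_tu)=O(E_t\|u\|_\infty)=O(N^{1/2}).
\end{equation}
We simplify this in three steps. First,
\[
|\{b''(z_i)-p\}\Pi_iu(X_i)|\le C\bigl\{(|z_i-v_i|+\|Q_ig_0\|_\infty)\|u\|_\infty+\|Q_iu\|_\infty+\|(g_0-1)u\|_\infty\bigr\}.
\]
Multiply by $|\Pi_if(X_i)|$ and sum. The four terms contribute $O(N^{1/2})$, $O(N^{1/5})$, $O(N^{1/2})$ and $O(N^{11/20})$. Second, since the design is uniform,
\[
\sum(\Pi_if\,\Pi_iu)(X_i)=t\int fu-\sum\int fQ_iu+V_t[f,u]=t\int fu+O(N^{1/2}).
\]
Third, \eqref{eq:approx2} gives $t^{1/5}J(\widehat g_j,\Pi_tu)=t^{1/5}\int\widehat g_j''u''+O(N^{9/20})$.

Now $\gamma_jt^{1/5}=pt(hw_j)^4$, so \eqref{eq:green} turns \eqref{eq:tested} into
\[
pt\Bigl\{\widehat g_j(\tfrac12+hy)-\int g_0u\Bigr\}=-W_t[u]+O(N^{11/20}).
\]
For deterministic $v\in L^2$, Lemma~\ref{lem:mart} and $\sum_ii^{-2\nu}<\infty$ give $\E\max_tW_t[v]^2\le CN\|v\|_2^2$. The pairs $(y,w_j)$ lie in a fixed rectangle. On it, the function $Z(y,w)=W_t[u_{y,w}]$ satisfies
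\[
\sup|Z|\le C\iint(|Z|+|\partial_yZ|+|\partial_wZ|+|\partial_y\partial_wZ|).
\]
The function $u_{y,w}$ and its three corresponding derivatives have $L^2$ norm $O(N^{1/10})$. Taking expectations gives $\max_t\sup_{y,w}|W_t[u_{y,w}]|=O_p(N^{3/5})$, which proves the lemma.
\end{proof}

\subsection{Accumulation of the Remainders}

By dominated convergence, uniformly on the same rectangle,
\[
\int_0^1g_0u_{y,w}=1+a_N\{\Phi(y,w)+o(1)\},\qquad\Phi(y,w)=\int_{\mathbb R}\kappa(z)\Psi(y+wz)\,dz .
\]
The function $\Phi$ is continuous. In cases (a) and (b), respectively,
\[
\Phi(0,w)=\frac1{\sqrt{4\pi}}\int_{\mathbb R}\frac{e^{-\omega^2/4}}{1+w^4\omega^4}\,d\omega,\qquad
\Phi(0,w)=\frac{3\sqrt\pi}4\sin\Bigl(\frac\pi8\Bigr)w^{3/2}.
\]
Both expressions are strictly monotone in $w$.

Choose $\delta$ with $(\min\Gamma)^{1/4}(3\delta)^{-1/5}>(\max\Gamma)^{1/4}$. For $\delta N\le N_j\le3\delta N$, the numbers $w_j$ and $w_\jb$ lie in two fixed disjoint compact intervals. Hence there is $y_0\in(0,\frac12]$ such that $|\Phi(y,w_j)-\Phi(y,w_\jb)|\ge c$ for $|y|\le y_0$.

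We have $N^{-2/5}=o(a_N)$, and $\max_{i>\delta N}\|Q_i\gren\|_\infty=O_p(N^{-3/4})$. So, by Lemma~\ref{lem:kernel}, with probability tending to one,
\[
|z_i-\widehat v_i|\ge ca_N\quad\text{whenever }\delta N<i\le2\delta N\text{ and }|X_i-\tfrac12|\le y_0h,
\]
and there are at least $cNh$ such indices.

On the event of Lemma~\ref{lem:path}, every $z_i$ and $\widehat v_i$ is within $C(m\vee i)^{-1/4}$ of $g_0(X_i)\ge1$. The logistic cumulant has $b'''<0$ on $(0,\infty)$. Thus \eqref{eq:rho} gives
\[
c(z_i-\widehat v_i)^2\le\rho_i\le Ci^{-1/2},\qquad1\le i\le N.
\]
Let $\phi_0\ge0$ be smooth, supported in $[-1,1]$, and at least one on $[-\frac12,\frac12]$. Put $\phi(x)=h^{-1/2}\phi_0((x-\frac12)/h)$, so that $\|\phi\|_{(N)}\le C$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:Tlower}
T[\phi]\ge\sum_i\rho_i\phi(X_i)-CN^{1/10}\sum_ii^{-1/2}\omega_i^{1/2}\ge cNh^{1/2}a_N^2-CNr_N .
\end{equation}
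The last step uses $\sum_ii^{-1/2}\omega_i^{1/2}\le Cn_*^{1/2}$, which holds for $\nu>1/3$.

\subsection{Completion}

Put $d=\gren-\goff$ and $\phi^\circ=\Pi_N\phi$. Then $T[\phi^\circ]=T[\phi]$ and $\|\phi^\circ\|_{(N)}\le C$. By \eqref{eq:key} and stationarity of $\goff$,
\[
T[\phi]-O_p(Nr_N)\le|\{DF(\gren)-DF(\goff)\}[\phi^\circ]|\le C\sum_i|d\phi^\circ|(X_i)+CN^{1/5}|J(d,\phi^\circ)|.
\]
By \eqref{eq:WV} with $\Pi_i=I$, with probability tending to one, $\sum_id(X_i)^2\le N\|d\|_2^2+N^{3/4}\|d\|_{(N)}^2$ and $\sum_i\phi^\circ(X_i)^2\le CN$. For the penalty, $|\int d''\phi''|=|\int d\phi''''|\le CN^{4/5}\|d\|_2$, while \eqref{eq:approx2} gives $|\int d''(\phi^\circ-\phi)''|\le CN^{1/2}\|d\|_{(N)}$. The right side is therefore at most $CN(\|d\|_2+N^{-1/8}\|d\|_{(N)})$. Combining this with \eqref{eq:Tlower} and Theorem~\ref{thm:upper},
\[
\|d\|_2\ge ch^{1/2}a_N^2-O_p(r_N+N^{-1/8-7/10}).
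\]
Since $\nu>1/2$, the error is smaller than $N^{-7/10}$ by a power of $N$. Substituting $a_N$ proves both assertions.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We construct two samples with the same covariates that lead to the same final state but have well-separated offline fits. Condition on the random seed, so that the procedure is deterministic. All bounds below are uniform over procedures. Write $\bX=(X_1,\dots,X_N)$.

\subsection{Test Functions and Epochs}

Let $\varphi(y)=3(2y)^2-2(2y)^3$ on $[0,\frac12]$, let $\varphi(1-y)=\varphi(y)$, and let $\varphi=0$ outside $[0,1]$. For $K$ a power of two, let $\bphi_K(x)\in\mathbb R^K$ have coordinates $\varphi(Kx-k+1)$, $1\le k\le K$.

The second derivatives of all these coordinate functions are mutually orthogonal. Indeed, a coarser one is affine on the support of a finer one, and $\varphi''$ is orthogonal to affine functions. Their squared norms are a constant times $K^3$. A linear combination $u$ involving only $K\ge N^{1/5}$ vanishes on its coarsest grid, so $\|u\|_{(N)}^2\le CN^{-4/5}\|u''\|_2^2$. By duality, every functional $\Xi$ satisfies
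\begin{equation}\label{eq:dual}
\|\Xi\|_{(N),*}^2\ge cN^{4/5}\sum_{K\ge N^{1/5}}K^{-3}|\Xi[\bphi_K]|^2,
\end{equation}
where $K$ runs over powers of two and $|\cdot|$ is the Euclidean norm.

For a set $B$ of indices, put $U_B=\sum_{i\in B}\xi_i\bphi_K(X_i)$. Given $\bX$, its coordinates are centered and independent, because the supports are disjoint. The moment bounds on $\xi_i$ give
\begin{equation}\label{eq:moments}
\E U_{B,k}^2\asymp\frac{|B|}K,\qquad\text{and, if }|B|\ge K,\qquad\E U_{B,k}^4\le C\frac{|B|^2}{K^2},\quad\E|U_B|^4\le C|B|^2.
\end{equation}

We use disjoint epochs $(n,2n]$, $n\in\mathcal N$, chosen as follows.
\begin{itemize}
\item If $\nu<1/3$, then $\mathcal N$ consists of the largest power of two not exceeding $N/2$.
\item If $\nu=1/3$, then $\mathcal N$ consists of all powers of eight in $[N^{4/5},N/2]$.
\item If $\nu>1/3$, then $\mathcal N$ consists of the smallest power of two that is at least $n_*$.
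\end{itemize}
The budget will be used only at times in $[n,2n]$. Let $\beta\ge1$ be a constant, to be chosen later, and let $K_n$ be the smallest power of two that is at least $\beta n^\nu$. The $K_n$ are distinct and at least $N^{1/5}$. With $\bar n=\sum_{n\in\mathcal N}n$, in all three cases,
\begin{equation}\label{eq:epochs}
N^{-6/5}\sum_{n\in\mathcal N}nK_n^{-3}\ge c\beta^{-3}r_N^2,\qquad\max_{n\in\mathcal N}\frac{\bar n}{nK_n}\to0 .
\end{equation}

\subsection{Blocks About Which Little Is Remembered}

For a block $B=(t-L,t]$, write $M_B=(M_{t-L},M_t)$.

\begin{lemma}\label{lem:blocks}
Fix a power of two $\lambda\ge2$, and let $n\in\mathcal N$ and $K=K_n$. For large $N$, the epoch $(n,2n]$ contains $n/(2L)$ disjoint nonrandom blocks of a common length $L\in[2K,\sqrt{nK}]$ such that
\[
\sum_B\E\bigl|\E[U_B\mid\bX,M_B]\bigr|^2\le Cn\bigl\{\lambda^{-1}+(A\beta^{-1}\log\lambda)^{1/2}\bigr\}.
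\]
The constant $C$ does not depend on $A$, $\beta$ or $\lambda$.
\end{lemma}

\begin{proof}
Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Put $L_p=K\lambda^p$ for $0\le p\le P:=\lfloor\log(n/K)/(2\log\lambda)\rfloor$. For $3n/2<t\le2n$ and $p\ge1$, define
\[
I_{t,p}=\mathsf I\bigl(M_t;(Y_i)_{t-L_p<i\le t-L_{p-1}}\bigm|M_{t-L_p},\bX\bigr).
\]
The displayed responses, together with $M_{t-L_p}$ and $\bX$, determine $M_{t-L_{p-1}}$. Given $\bX$, the later responses are independent of all these variables. Hence
\[
I_{t,p}=\mathsf H(M_t\mid M_{t-L_p},\bX)-\mathsf H(M_t\mid M_{t-L_{p-1}},\bX).
\]
The sum over $p$ telescopes and is at most $S:=A(2n)^\nu\log(4n)$. Averaging over $t$, we find an index $p$, and a residue class of $t$ modulo $L=L_p$, on which the mean of $I_{t,p}$ is at most $S/P$. Since $\nu<1$, we have $S/P\le CKA\beta^{-1}\log\lambda$ for large $N$. Use the blocks $B=(t-L,t]$ with $t$ in this class.

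Let $B^-=(t-L,t-L/\lambda]$ and $\iota_k=\mathsf I(U_{B^-,k};M_B\mid\bX)$. Given $\bX$, the coordinates of $U_{B^-}$ are independent of each other and of $M_{t-L}$. Therefore $\sum_k\iota_k\le I_{t,p}$.

For laws $\mu,\mu'$ on $\mathbb R$, put $\mathsf h^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Then $\mathsf h^2\le\min\{2,\mathrm{KL}(\mu\|\mu')\}$, and Cauchy--Schwarz gives
\[
\Bigl\{\int x\,d(\mu-\mu')\Bigr\}^2\le2\mathsf h^2\int x^2\,d(\mu+\mu').
\]
Apply this to the laws of $U_{B^-,k}$ given $(\bX,M_B)$ and given $\bX$. Here $\E\mathsf h^4\le2\iota_k$, so Cauchy--Schwarz and \eqref{eq:moments} yield
\[
\E\{\E[U_{B^-,k}\mid\bX,M_B]^2\}\le C(L/K)\iota_k^{1/2}.
\]
The sum over $k$ is at most $CL(I_{t,p}/K)^{1/2}$. The rest of the block satisfies $\E|U_{B\setminus B^-}|^2\le CL/\lambda$. Summing over blocks and using Jensen's inequality proves the lemma.
\end{proof}

\subsection{Resampling and Completion}

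Choose such blocks in every epoch. Let $\mathcal C$ be generated by $\bX$, the responses outside the blocks, and all the pairs $M_B$. The output of the procedure is $\mathcal C$-measurable.

Given $\bX$ and the outside responses, prescribing all the $M_B$ imposes a separate condition on each block: its responses must carry its initial state to its final state. Thus the blocks are independent given $\mathcal C$, and each has its conditional law given $(\bX,M_B)$.

Let $(Y_i')$ be a conditionally independent copy of $(Y_i)$ given $\mathcal C$. The sample $(X_i,Y_i')$ has the original law and produces the same output. Put
\[
\Xi[u]=\sum_i(Y_i-Y_i')u(X_i).
\]

Fix $n\in\mathcal N$. Using $K=K_n$ for the blocks of all epochs, put $\Delta_B=U_B-U_B'$. Given $\mathcal C$, these vectors are independent and symmetric, and their sum is $\Xi[\bphi_K]$. Dropping the squared norm of the contribution of the other epochs,
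\[
|\Xi[\bphi_K]|^2\ge\sum_{B\subset(n,2n]}|\Delta_B|^2+\sum_{(B,\tilde B)}\langle\Delta_B,\Delta_{\tilde B}\rangle .
\]
The last sum is over ordered pairs of distinct blocks, at least one of which lies in $(n,2n]$. Terms belonging to different unordered pairs are uncorrelated. Since $\operatorname{Cov}(\Delta_B\mid\mathcal C)\preceq2\E[U_BU_B^\top\mid\mathcal C]$,
\[
\E\langle\Delta_B,\Delta_{\tilde B}\rangle^2\le4\E\langle U_B,U_{\tilde B}\rangle^2\le C|B||\tilde B|/K .
\]
The last sum therefore has second moment at most $Cn\bar n/K=o(n^2)$.

In the first sum, expand $|\Delta_B|^2=|U_B|^2+|U_B'|^2-2\langle U_B,U_B'\rangle$. By \eqref{eq:moments}, each of $\sum|U_B|^2$ and $\sum|U_B'|^2$ has mean at least $c_0n$ and variance at most $CnL=o(n^2)$. Here $c_0>0$ depends only on the model. The sum $\sum\langle U_B,U_B'\rangle$ has conditional mean $\sum|\E[U_B\mid\mathcal C]|^2$, which Lemma~\ref{lem:blocks} controls. Its expected conditional variance is at most $CnL$. Altogether, uniformly in $n$,
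\[
\E\bigl(2c_0n-|\Xi[\bphi_{K_n}]|^2\bigr)_+\le Cn\bigl\{\lambda^{-1}+(A\beta^{-1}\log\lambda)^{1/2}\bigr\}+o(n).
\]

Given $\eta'>0$, choose first $\lambda$ and then $\beta$ so that the right side is at most $\eta'c_0n$ for large $N$. Multiply by $K_n^{-3}$, sum over $n$, and apply Markov's inequality. With probability at least $1-\eta'$,
\[
\sum_nK_n^{-3}|\Xi[\bphi_{K_n}]|^2\ge c_0\sum_nnK_n^{-3}.
\]
On this event, \eqref{eq:dual} and \eqref{eq:epochs} give $\|\Xi\|_{(N),*}\ge c\beta^{-3/2}Nr_N$.

Fix $\gamma$, and let $g_1$ and $g_2$ be the smoothing splines of the two samples. The second criterion equals $F+\Xi$, so $\Xi=DF(g_1)-DF(g_2)$ exactly. By \eqref{eq:hess} and \eqref{eq:offrate}, $\|\Xi\|_{(N),*}\le CN\|g_1-g_2\|_{(N)}$ with probability tending to one. For a small enough $c>0$, conditional independence and Jensen's inequality now give
\begin{align*}
\Pr(\|\check g_\gamma-g_1\|_{(N)}\le cr_N)^2
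&\le\Pr\Bigl(\max_{a=1,2}\|\check g_\gamma-g_a\|_{(N)}\le cr_N\Bigr)\\
&\le\Pr(\|g_1-g_2\|_{(N)}\le2cr_N)\le\eta'+o(1).
\end{align*}
Take $\eta'=(\eta/|\Gamma|)^2$, sum over $\gamma$, and average over the seed.\qed

\section{Proof of Theorem~\ref{thm:mom}}

Each sum at level $l$ is a multiple of $8^{-3l}$ with modulus at most $4^l$, so it needs $O(l+1)$ bits. Summing over cells and over the levels $l\le\log_2t$ gives the storage bound.

Now put $\Pi_i=\Pi^{(l)}$ for $i$ of level $l$, and consider $g$ with $\|g-g_0\|_\infty\le1$. We compare $\widetilde F$ with $\bar F$, treating rounding and quadrature in turn.

Rounding leaves $X_i$ in its cell, on which $\Pi_iu$ has slope at most $C2^l\|u\|_\infty$. Thus $|\Pi_iu(\bar X_i)-\Pi_iu(X_i)|\le Ci^{-2}\|u\|_\infty$. The fourth-moment bound gives $\E|Y_i-\bar Y_i|\le Ci^{-3}$. These errors are summable. Replacing $(X_i,Y_i)$ by $(\bar X_i,\bar Y_i)$ therefore changes $D\bar F(g)[u]$ by $O_p(1)\|u\|_\infty$, and changes $\sum_i\{\Pi_iu(X_i)\}^2$ by at most $C\|u\|_\infty^2$.

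The Gauss rule integrates $(\Pi_iu)^2$ exactly. By \eqref{eq:equiv} and \eqref{eq:sobolev}, with probability tending to one,
\[
D^2\widetilde F(g)[u,u]\ge c\sum_i\{\Pi_iu(\bar X_i)\}^2+\gamma N^{1/5}J(u)\ge cN\|u\|_{(N)}^2 .
\]
On each cell, the slope of $\Pi_ig$ is a weighted average of $g'$. Hence $b'(\Pi_ig)$ is within $C\|g'\|_\infty^3i^{-3\nu}$ of a quadratic there. The product of that quadratic and $\Pi_iu$ is a cubic, which the Gauss rule also integrates exactly. It follows that
\[
|D\widetilde F(g)[u]-D\bar F(g)[u]|\le\Bigl\{O_p(1)+C\|g'\|_\infty^3\sum_{i\le N}i^{-3\nu}\Bigr\}\|u\|_\infty .
\]
The sum is $O(\log N)$ for $\nu\ge1/3$ and $O(N^{1-3\nu})$ otherwise. In both cases it is $O(\Lambda^{1/2})$ by \eqref{eq:Lambda}.

Finally, take $g=\gss_\gamma$. Then $DF(g)=0$, and $\|g'\|_\infty=O_p(1)$ by \eqref{eq:sobolev} and \eqref{eq:offrate}. The last display, \eqref{eq:Lambda} and Lemma~\ref{lem:proj} give $\|D\widetilde F(g)\|_{(N),*}=O_p(Nr_N)$. The convexity bound with radius $cN^{-1/10}$ completes the proof.\qed

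\end{document}
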